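# A Fourth-Root Barrier for Shrinkage Priors in Multi-Treatment Causal Inference with Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage priors are used to locate causal effects inside a partial identification region, on the grounds that some unknown treatments are null. We determine how few null treatments this strategy can work with. Our setting is a Gaussian linear model with $k\to\infty$ treatments, finitely many pervasive confounders, a nondecreasing number $z_k$ of nulls with well-spread loadings, and non-null effects drawn from a fixed smooth symmetric density. With infinite data, some fixed i.i.d. prior recovers the confounding, and avoids spurious collapse when there are no nulls, if and only if $\sum_k k^{-1/2}z_k^{-2}<\infty$. The horseshoe, under conditions that allow its usual half-Cauchy hyperprior, passes this $k^{1/4}$ barrier only by logarithmic factors. Below its threshold, its posterior collapses onto the maximizer of a Gaussian field. With one confounder, it becomes certain of a partial $R^2$ that is a $\mathrm{Beta}(1/2,1/2)$ draw, whatever the truth. The horseshoe results extend to sample sizes $k^\kappa$, $\kappa>3/2$, when the loadings and variances are known.

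## 1 Introduction

When several treatments share unobserved confounders, the data confine their effects to an ellipsoid but do not select a point in it. Zheng, D'Amour and Franks (2022) study how priors make this selection. In their simulation all treatments are null, and a horseshoe prior finds the true point. They relate this to the majority condition of Miao et al. (2023), and caution that a poorly motivated sparsity assumption can increase bias.

In this paper, we ask how far this use of shrinkage can be pushed. An analyst would like the posterior to find the truth when some treatments are null, and to remain uncertain when none are. We show that, for fixed i.i.d. priors, these goals become incompatible at about $k^{1/4}$ nulls out of $k$.

The exponent comes from the geometry of the region. The ellipsoid has bounded diameter, so moving across it changes each effect by order $k^{-1/2}$. About $\sqrt k$ non-null effects cross zero along the way, and their number fluctuates by $k^{1/4}$. A prior that responds to fewer true zeros than this also responds to these accidental crossings.

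**Related Work.** The identification region is due to Zheng et al. (2021), and Kang et al. (2023) extend it to multiple outcomes. With $m$ confounders, Miao et al. (2023) obtain identification from $(k+m)/2$ nulls. Related voting conditions for invalid instruments appear in Guo et al. (2018) and Mei et al. (2026). These results do not describe what a shrinkage posterior does. Berzuini et al. (2020) apply the horseshoe to invalid instruments and evaluate it by simulation. Raykov et al. (2026) develop posterior theory for shrinkage of the loadings. Coverage theory for the horseshoe (van der Pas et al., 2017) concerns an identified, sparse model.

We use the limiting posterior of Gustafson (2014) and Moon and Schorfheide (2012). Silva and Evans (2016) illustrate numerically that posteriors in unidentified causal models can be narrow and erratic. Two classical ideas inform our proofs. Fisher information decides whether square-summable shifts of a product measure are detectable (Shepp, 1965), and singular densities produce rough likelihood processes (Prakasa Rao, 1968; Ibragimov and Has'minskii, 1981). Here the singularity belongs to the prior and is absent from the distribution of the non-null effects.

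**Contributions.** Under the assumptions of Section 2, we give 1) a lower bound for every fixed i.i.d. prior with a positive density, and a construction matching it exactly, and 2) the limit law of the horseshoe posterior below, at and above its recovery threshold. To our knowledge, neither the threshold nor the limit law was previously known.

## 2 Problem Setting

### 2.1 The Model and Its Identification Region

We use the linear model of Zheng et al. (2022),
$$U\sim N_m(0,I),\qquad T=BU+\epsilon_t,\qquad Y=\beta'T+\gamma'U+\epsilon_y,$$
with independent centered Gaussian errors and $\operatorname{Cov}(\epsilon_t)=\sigma_t^2I_k$. Put $\sigma_y^2=\operatorname{Var}(Y\mid T)$, $\rho=\sigma_y/\sigma_t$ and
$$v=\operatorname{Cov}(U\mid T)^{1/2}\gamma/\sigma_y .$$
The sensitivity vector $v$ lies in the closed unit ball $\mathbb B\subset\mathbb R^m$, and $|v|^2=R^2_{Y\sim U|T}$. The coefficient of the observed regression is
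$$\check\beta=\beta+Av,\qquad A=\rho B(B'B+\sigma_t^2I)^{-1/2},\qquad A'A\preceq\rho^2I. \tag{1}$$
We fix a rotation of $B$, write $a_j'$ for the rows of $A$, and set $\alpha_j=\sqrt k\,a_j$.

We let $k\to\infty$ with $m$, $\sigma_t$, $\sigma_y$ and the true value $v_0$ fixed, where $|v_0|<1$. The first two assumptions below hold throughout. The third is invoked where needed.

**(A1) Pervasive confounding.** The row norms of $B$ are bounded away from $0$ and $\infty$. The empirical distribution of the rows converges weakly to a law with nonsingular second moment matrix.

The $\alpha_j$ inherit these properties. We call their limit law $G$.

**(A2) Effects.** We have $\beta_j=0$ on a deterministic set $Z$ of size $z=z_k$, unknown to the analyst. The other effects are i.i.d. from a fixed positive, even, $C^2$ density $f$ with finite Fisher information and $f(x)+|f''(x)|\le Ce^{-|x|/C}$.

**(A3) Well-spread nulls.** For every $\eta>0$ there is $t>0$ such that, for large $k$,
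$$\sup_{|u|=1}\#\{j\in Z:|\alpha_j'u|\le t\}\le\eta z.$$

Centered Gaussian and logistic densities satisfy (A2). When $m=1$, (A3) follows from (A1).

### 2.2 Priors and Posteriors

The analyst assigns independent priors to $\beta$, to $v$ and to $(B,\sigma_t,\sigma_y)$. The prior for $v$ has a fixed density $w\in L^{1+c}(\mathbb B)$ for some $c>0$, and gives mass at least $ct^C$ to each ball of radius $t\le1$ centered in $\mathbb B$. This includes the uniform priors on $R^2$ and direction used by Zheng et al. (2022), for which $w(v)\propto|v|^{2-m}$.

Let $\Pi_k$ denote the posterior of $v$. With infinite data ($n=\infty$), the identified parameters are known. If $p$ is the prior density of $\beta$, then
$$\Pi_k(dv)\propto p(\check\beta-Av)\,w(v)\,dv. \tag{2}$$
For finite $n$, we use the posterior from $n$ independent observations of $(T,Y)$, treating $B$, $\sigma_t$ and $\sigma_y$ as known.

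The posterior is *consistent at $v_0$* if $\Pi_k(|v-v_0|>\varepsilon)\to0$ in probability for each $\varepsilon>0$. Probabilities include the draw of the effects.

Without nulls, the laws of $\check\beta$ under different values of $v_0$ are mutually contiguous (fact (F2) in the Appendix). No procedure can then learn $v_0$, even if $f$ is known. We say that a prior *collapses spuriously* if, without nulls and for every $v_0$,
$$\|\Pi_k-w\|_{\rm TV}\to1\quad\text{in probability}.$$
In that case the credible sets of any fixed level with smallest prior mass have coverage tending to zero, on average over $v_0\sim w$. We verify this in the Appendix.

## 3 Limits of Sparsity Assumptions

### 3.1 Independent Priors

We first consider $p(\beta)=\prod_jh(\beta_j)$, where $h$ is a positive probability density that does not depend on $k$. We impose no smoothness, symmetry or tail condition on $h$.

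**Theorem 1.** *Let $n=\infty$, let $z_k\ge1$ be nondecreasing, and put*
$$S=\sum_k\frac1{\sqrt k\,z_k^2}.$$

*(a) Suppose $S=\infty$. Then every $h$ either collapses spuriously or, with $z_k$ nulls, is consistent at no more than one value of $v_0$.*

*(b) Suppose $S<\infty$ and (A3) holds. For every $\eta>0$ there is a Gaussian scale mixture $h$ with the following properties at every $v_0$. With $z_k$ nulls it is consistent. Without nulls, $E\|\Pi_k-w\|_{\rm TV}\le\eta$ for all $k$.*

Proof: See Appendix.

Thus $k^{1/4}(\log k)^a$ nulls suffice exactly when $a>1/2$. On one side of this boundary, a prior can recover the confounding and still leave the analyst's uncertainty almost untouched when there are no nulls. On the other side, every prior in the class that recovers the confounding also collapses when there is nothing to recover.

The barrier belongs to this class of priors rather than to the data. Suppose $z\ge m+1$ and every $m$ null loadings are linearly independent. At $v\ne v_0$, some number $i<m$ of the null coordinates of $\check\beta-Av$ vanish. Almost surely, at most $m-i$ others vanish with them. Hence $v_0$ is the unique sparsest point, as in the plurality rule of Guo et al. (2018).

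### 3.2 Horseshoe Priors

The regularized horseshoe (Piironen and Vehtari, 2017) takes
$$\beta_j\mid\lambda_j,\theta\sim N\big(0,(\bar c^{-2}+\tau^{-2}\lambda_j^{-2})^{-1}\big),\qquad \lambda_j\sim C^+(0,1),$$
independently given $\theta=(\tau,\bar c)$. Setting $\bar c=\infty$ gives the ordinary horseshoe (Carvalho et al., 2010). We allow a fixed hyperprior on $\theta$ under either of two conditions.

**(H1)** Its support is a compact subset of $(0,\infty)\times(0,\infty]$.

**(H2)** We have $\bar c=\infty$, $\tau$ has any proper prior on $(0,\infty)$, and $\limsup z/k<1/2$.

Two scales compete in the log posterior. The noise from the non-nulls has size $r_k$, and the reward from the nulls has size $g_k$, where
$$r_k=\frac{2k^{1/4}}{\log k},\qquad g_k=\begin{cases}z\log\kappa,&n=k^{\kappa+o(1)},\\ z\log z,&n=\infty,\end{cases}$$
and $0\log0=0$. Let $W$ be the continuous centered Gaussian field on $\mathbb B$ with $W(v_0)=0$ and
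$$\operatorname{Var}\{W(v)-W(\tilde v)\}=\pi^2f(0)\int|\alpha'(v-\tilde v)|\,G(d\alpha). \tag{3}$$

**Theorem 2.** *Assume (H1) or (H2). Let $n=\infty$, or let $n=k^{\kappa+o(1)}$ with $\kappa>3/2$. Suppose $g_k/r_k\to\mu\in[0,\infty]$, and assume (A3) if $\mu>0$. Then $\Pi_k$ converges in distribution, in the weak topology, to the point mass at*
$$v^*=\begin{cases}v_0,&\max W<\mu,\\ \arg\max W,&\text{otherwise}.\end{cases}$$

Proof: See Appendix.

The posterior concentrates on a point in every regime. That point is the truth when $\mu=\infty$, and is almost surely wrong when $\mu=0$. With one confounder, the limit is explicit.

**Corollary 2.1.** *In Theorem 2, let $m=1$ and $\varsigma^2=\pi^2f(0)\int|\alpha|\,dG$.*

*(a) If $\mu=0$, then $v^*$ has the arcsine law on $[-1,1]$, and $(v^*)^2\sim\mathrm{Beta}(1/2,1/2)$, whatever $v_0$ is. For each treatment $j$, the equal-tailed credible interval for $\beta_j$ of any fixed level has coverage tending to zero.*

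*(b) If $0<\mu<\infty$ and $\Phi$ is the standard normal distribution function, then*
$$P(v^*=v_0)=\Big\{2\Phi\Big(\frac{\mu}{\varsigma\sqrt{1+v_0}}\Big)-1\Big\}\Big\{2\Phi\Big(\frac{\mu}{\varsigma\sqrt{1-v_0}}\Big)-1\Big\}.$$

Proof: See Appendix.

## 4 Worked Demonstration

Take one confounder, all loadings equal to one, $\sigma_t=\sigma_y=1$, standard normal non-null effects and $n=k^2$. Let $\gamma=0$, so that the naive regression is unbiased. The analyst uses the ordinary horseshoe with a half-Cauchy prior on $\tau$.

First suppose there are no nulls. For someone who knows $f$ and $\check\beta$, the statistic $A'\check\beta$ is sufficient for $v$ and is asymptotically $N(v,1)$. The entire study therefore carries at most the information of one normal observation about confounding. Nevertheless, the horseshoe becomes certain of a value of $R^2_{Y\sim U|T}$. In the limit, this value exceeds $0.5$ with probability $1/2$, and exceeds $0.9$ with probability about $0.20$. The true value is zero.

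Now let $z\sim xk^{1/4}/\log k$ treatments be null. Then $\mu=(x\log2)/2$ and $\varsigma^2=\pi^2/\sqrt{2\pi}$. The limiting probability of finding the truth is $\{2\Phi(\mu/\varsigma)-1\}^2$, which reaches $0.95$ at $x\approx12.8$. The posterior concentrates whether or not it succeeds, so concentration alone does not validate the sparsity assumption.

## 5 Conclusion

With smoothly distributed effects, shrinkage priors can remove confounding using far fewer nulls than a majority. For fixed i.i.d. priors, Theorem 1 gives the exact point at which further improvement forces spurious collapse. Theorem 2 shows what that collapse looks like for the horseshoe.

Several restrictions matter. Theorem 1 does not cover general hierarchical priors or priors that change with $k$. Theorem 2 does not cover a finite slab with a noncompact hyperprior, and for finite $n$ it treats the loadings and variances as known. Both theorems keep the scale of the individual effects and the residual variance fixed. Finally, $r_k$ grows slowly, so the limit laws should not be read as approximations for studies with a few dozen treatments.

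## Appendix: Proofs of Theoretical Results

Positive constants $c,C$ do not depend on $k$ and may change between lines. Write
$$u=v-v_0,\qquad y_j(v)=\check\beta_j-a_j'v=\beta_j-a_j'u.$$
Note that $|a_j'u|\le Ck^{-1/2}$. We use three standard facts.

**(F1)** If $F$ is even and $|F(x)|\le C(1+x^2+|\log|x||)$, then
$$|EF(y_j(v))-EF(\beta_j)|\le C(a_j'u)^2\qquad(j\notin Z).$$
Indeed, $d\mapsto\int F(x)f(x+d)\,dx$ is even and has a locally bounded second derivative. By (1), these differences sum to $O(1)$.

**(F2)** Translates of an i.i.d. sample with finite Fisher information are mutually contiguous if the shifts satisfy $\max_j|d_j|\to0$ and $\sum_jd_j^2=O(1)$ (Hájek and Šidák, 1967, Ch. VI). By (1), this applies to the laws of $(\check\beta_j)_{j\notin Z}$ under any two values of $v_0$.

**(F3)** A sum of independent centered variables, each bounded by $b$ and with total variance $\sigma^2$, has $L^p$ norm at most $C_p(\sigma+b)$ (Rosenthal). Suppose continuous processes on $\mathbb B$ vanish at $v_0$, and their increments have $L^p$ norm at most $C_p|v-\tilde v|^a$ for some $a>0$ and all $p$. Then they are tight in $C(\mathbb B)$ and have bounded expected supremum norm (Kolmogorov).

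To verify the coverage claim of Section 2.2, let $\mathcal C_k$ be the smallest credible set. Collapse gives $E_0w(\mathcal C_k)\to0$, where the subscript is the true value. Every subsequence thus has a further subsequence along which $P_0(v\in\mathcal C_k)\to0$ for $w$-almost every $v$. By (F2), $P_v(v\in\mathcal C_k)\to0$ as well. Dominated convergence completes the argument.

### Proof of Theorem 1(a)

Let $\ell=\log h$. We distinguish whether $\ell$ belongs to the Sobolev space $H^1(-1,1)$.

**Case 1: $\ell\in H^1(-1,1)$.** Take the continuous version, which does not change (2), and put $Q(x)=\int_{-x}^x|\ell'|$. Hardy's inequality gives $\int_0^1Q(x)^2x^{-2}dx<\infty$. Let $x_k=Ck^{-1/2}$ bound all the $|a_j'u|$. Since $Q$ is nondecreasing and $x_{k-1}-x_k\asymp k^{-3/2}$,
$$\sum_{k\ge k_0}k^{-1/2}Q(x_k)^2<\infty .$$
As $S=\infty$, we must have $z_kQ(x_k)\le1$ for infinitely many $k$.

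For those $k$, the product of the null factors in (2) is within a factor $e$ of a constant. Hence $\Pi_k\ge e^{-2}\Pi_k^\circ$, where $\Pi_k^\circ$ is obtained by deleting these factors. If $\Pi_k$ is consistent at $v_0$, so is $\Pi_k^\circ$ along this subsequence. But $\Pi_k^\circ$ is a function of $(\check\beta_j)_{j\notin Z}$. By (F2), it cannot be consistent at two distinct values.

**Case 2: $\ell\notin H^1(-1,1)$.** Write $\Delta_d\ell(x)=\ell(x+d)-\ell(x)$ and
$$q(d)=\iint_{[-3,3]^2}\min\{1,(\Delta_d\ell(x)-\Delta_d\ell(\tilde x))^2\}\,dx\,d\tilde x .$$
We claim that $q(d)/d^2\to\infty$ as $d\to0$.

Suppose instead that $q(d_i)\le Cd_i^2$ along some $d_i\to0$. By reflection we may take $d_i>0$. Fubini's theorem gives constants $c_i$ with
$$\int_{-3}^3\min\{1,(\Delta_{d_i}\ell-c_i)^2\}\le Cd_i^2.$$
The functional $[F]=\|\min(1,|F|)\|_{L^2(-2,2)}$ is subadditive. Fix a small $t\in(0,1)$ and put $N_i=\lfloor t/d_i\rfloor$. Telescoping gives
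$$[\Delta_{N_id_i}\ell-N_ic_i]\le Ct\le1.$$
The functions $\Delta_{N_id_i}\ell$ are bounded in measure on $(-2,2)$. If $|N_ic_i|\to\infty$ along a subsequence, the left side would therefore tend to $2$. So $c_i=O(d_i)$, and $[\Delta_{d_i}\ell]\le Cd_i$.

Let $\ell_M$ be $\ell$ clipped to $[-M,M]$, with $M\ge1$. Since $|\Delta_d\ell_M|\le2M\min(1,|\Delta_d\ell|)$, its difference quotients along $d_i$ are bounded in $L^2(-2,2)$. Thus $\ell_M\in H^1(-2,2)$. By Fatou's lemma,
$$\int_{-2}^2(\ell_M')^2\le\liminf_i d_i^{-2}[\Delta_{d_i}\ell_M]^2\le C,$$
uniformly in $M$. The oscillations of the $\ell_M$ are therefore uniformly bounded, so $\ell=\ell_M$ almost everywhere on $(-2,2)$ for large $M$. This contradicts the case assumption and proves the claim.

Now let $Z$ be empty and $p_k=d\Pi_k/dw$. For fixed $v\ne\tilde v$, the log ratio $\log\{p_k(v)/p_k(\tilde v)\}$ is a sum of the independent variables
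$$X_j=\Delta_{d_j}\ell(y_j(\tilde v)),\qquad d_j=a_j'(\tilde v-v).$$
Esseen's (1968) inequality states that, for $M\ge1$ and symmetrizations $X_j^s$,
$$P\Big(\Big|\sum_jX_j\Big|\le M\Big)\le CM\Big\{\sum_jE\min(1,(X_j^s)^2)\Big\}^{-1/2}.$$
The density of $y_j(\tilde v)$ is bounded below on $[-3,3]$, so the sum in braces is at least $c\sum_jq(d_j)$. This diverges, because $\max_j|d_j|\to0$ and $\sum_jd_j^2\to\rho^2|v-\tilde v|^2$.

Integrating over $(v,\tilde v)$ shows that $E[w(\varepsilon\le p_k\le1/\varepsilon)^2]\to0$ for each $\varepsilon>0$. Also $w(p_k>1/\varepsilon)\le\varepsilon$. Hence
$$1-\|\Pi_k-w\|_{\rm TV}=\int\min(1,p_k)\,dw\le2\varepsilon+o_P(1),$$
and the prior collapses spuriously. ∎

### Proof of Theorem 1(b)

**Construction.** Monotonicity and $S<\infty$ give $\sum_i2^iz_{4^i}^{-2}<\infty$. Choose positive $M_i\to\infty$ so slowly that $c_i=M_i/z_{4^i}$ satisfies $\sum_i2^ic_i^2<\infty$. Define
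$$\chi(y)=(1+y)^{1/4}-1,\qquad\varphi(x)=\sum_ic_i\chi(2^i|x|),\qquad h(x)\propto e^{-\varepsilon_0\{\varphi(x)+x^2\}},$$
with $\varepsilon_0>0$ chosen below. The function $x\mapsto\varphi(\sqrt x)+x$ is a Bernstein function. So $h(\sqrt x)$ is completely monotone, and $h$ is a Gaussian scale mixture.

The functions $2^{i/2}\chi'(2^ix)$ have inner products at most $C2^{-|i-l|/4}$ in $L^2(0,\infty)$. Consequently $\|\varphi'\|_2^2\le C\sum_i2^ic_i^2<\infty$. Since $\chi$ is concave and $\chi(y)/y^{1/4}$ is increasing,
$$t\varphi(x)\le\varphi(tx)\le t^{1/4}\varphi(x)\qquad(0\le t\le1). \tag{4}$$

**The non-nulls.** Put
$$D(v)=\sum_{j\notin Z}\{\varphi(y_j(v))+y_j(v)^2-\varphi(\beta_j)-\beta_j^2\}.$$
We show that $E\|D\|_\infty\le C$, uniformly in $k$, $Z$ and $v_0$. For the quadratic terms this follows from (1). The $\varphi$ terms have bounded total mean by (F1). Their increments between $v$ and $\tilde v$ are each bounded by $C\|\varphi'\|_2|v-\tilde v|^{1/2}$, and have total variance at most $\|f\|_\infty\|\varphi'\|_2^2\rho^2|v-\tilde v|^2$. Now apply (F3).

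Without nulls, $\|\Pi_k-w\|_{\rm TV}\le2\varepsilon_0\|D\|_\infty$. A small $\varepsilon_0$ gives the stated bound.

**The nulls.** Let $N(v)=\sum_{j\in Z}\varphi(a_j'u)$ and $K_k=z_k\varphi(k^{-1/2})$. For $4^i\le k<4^{i+1}$ we have $K_k\ge M_i\chi(1/2)$, so $K_k\to\infty$.

Fix $\varepsilon>0$. By (A3) and (4), there is $c>0$ with $N\ge2cK_k$ on $|u|\ge\varepsilon$. By (4), there is a fixed $t>0$ with $N\le cK_k$ on $|u|\le t$. Therefore
$$\Pi_k(|u|\ge\varepsilon)\le\frac{\exp\{\varepsilon_0(2\|D\|_\infty-cK_k)\}}{w(|u|\le t)}\to0$$
in probability. ∎

### Proof of Theorem 2

Write $L=\log\sqrt k$, $r=r_k=k^{1/4}/L$, $g=g_k$ and $\Gamma=r+g$. Choose $\delta\in(0,1/4)$ with $n^{-1/2}\le k^{-3/4-3\delta}$ for large $k$, and put $s=k^{-3/4-\delta}$. In Steps 1–4, all bounds are uniform over $\theta$ in a fixed compact set $\Theta$.

With probability tending to one,
$$\max_j|\beta_j|\le L^2,\qquad \#\{j\notin Z:|y_j(v)|\le t\}\le Ckt\quad\text{for all }v\in\mathbb B,\ t\ge s. \tag{5}$$
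The second statement follows from Chernoff's bound on a $1/k$-net of $\mathbb B$ and dyadic $t$, since $ks$ is a positive power of $k$. We work on this event.

For finite $n$, let $\mathbf T$ be the design matrix and $\Omega=\sigma_y^2(\mathbf T'\mathbf T)^{-1}$. The least squares estimate is $\check\beta+e$, where $e\sim N(0,\Omega)$ given $\mathbf T$. Let $h_\theta$ be the prior density of one effect. Writing the unknown effect vector as $b=y(v)+e+\xi$, the posterior of $v$ given $\theta$ is proportional to $w(v)\Lambda_\theta(v)$, where
$$\Lambda_\theta(v)=E_{\xi\sim N(0,\Omega)}\prod_jh_\theta(y_j(v)+e_j+\xi_j).$$
For $n=\infty$, set $e=\xi=0$.

**Step 1: The horseshoe density.** Substituting $y=1/(\tau\lambda_j)$ shows that $h_\theta$ is proportional to
$$e^{\ell(x)}:=e^{-x^2/2\bar c^2}H(x),\qquad H(x)=\int_0^\infty\omega(y)e^{-x^2y^2/2}dy,\qquad\omega(y)=\frac{\sqrt{\bar c^{-2}+y^2}}{\tau^{-2}+y^2}.$$
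The function $\ell=\ell_\theta$ is even and decreases in $|x|$. The weight $\omega$ is bounded, is at least $cy$ on $[0,1]$, and equals $1/y+O(y^{-3})$ on $[1,\infty)$. It follows that, for $0<|x|\le1$,
$$e^{\ell(x)}=\log(1/|x|)+O(1),\qquad(e^\ell)'(x)=-1/x+O(1). \tag{6}$$
Also $H(x)\ge c/(1+x^2)$, and $|H'(x)|\le C/x^2$ for $|x|\ge1$. Hence, for all $x\neq0$,
$$\ell(x)\ge-C(1+x^2),\qquad e^{\ell(x)}\le C+\log^+(1/|x|),\qquad|\ell'(x)|\le C(|x|^{-1}+|x|). \tag{7}$$
The derivatives of $\omega$ in $(\tau,1/\bar c)$ are at most $C/(1+y^2)$ in size. So $\ell_\theta(x)$ is Lipschitz in these coordinates, with constant $C(1+x^2)$.

**Step 2: The non-nulls generate $W$.** Put $\bar\ell(x)=\ell(|x|\vee s)$ and $\lambda(x)=\log(|x|\vee s)$. Let $X_k(v)$ be the centered version of
$$-k^{-1/4}\sum_{j\notin Z}\{\lambda(y_j(v))-\lambda(\beta_j)\}.$$
We show that $X_k$ is tight in $C(\mathbb B)$, that $X_k\Rightarrow W$ if $z=o(k)$, and that
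$$\sup_{v,\theta}\Big|\sum_{j\notin Z}\{\bar\ell(y_j(v))-\bar\ell(\beta_j)\}-rX_k(v)\Big|=o_P(r). \tag{8}$$

The Hilbert transform is an $L^2$ isometry. Applying it to the indicator of an interval gives
$$\int_{\mathbb R}(\log|x-a|-\log|x|)^2dx=\pi^2|a|. \tag{9}$$
Truncation only reduces these differences. For $t=|v-\tilde v|$, the increment of $X_k$ thus has variance at most $Ct$, and its summands are bounded by $CLk^{-1/4}$. If $t\ge k^{-2}$, (F3) bounds its $L^p$ norm by $C_pt^{1/10}$. If $t<k^{-2}$, the Lipschitz constant $1/s\le k$ of $\lambda$ bounds it by $Ck^{5/4}t\le Ct^{3/8}$. Tightness follows from (F3).

Rescale $\beta_j$ by $\sqrt k$ and use $\sqrt k\,s\to0$, (9) and dominated convergence. Uniformly in $j$,
$$\sqrt k\,E\{\lambda(y_j(v))-\lambda(y_j(\tilde v))\}^2=\pi^2f(0)|\alpha_j'(v-\tilde v)|+o(1).$$
The individual means are $O(1/k)$ by (F1). If $z=o(k)$, the increment variances therefore converge to (3). Lindeberg's theorem gives $X_k\Rightarrow W$.

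For (8), put $D=\bar\ell+\lambda/L$. By (6),
$$|D'(x)|\le\frac{C(1+|\log(\sqrt kx)|)}{xL^2}\qquad(s<x\le k^{-1/4}).$$
Let $\Psi'(x)=(1+|\log x|)/x$ and $|d|\le Ck^{-1/2}$. For $|x|\le k^{-1/4}/2$, evenness gives
$$|D(x-d)-D(x)|\le CL^{-2}\big|\Psi(\sqrt k|x-d|)-\Psi(\sqrt k|x|)\big|.$$
The square of the right side integrates to at most $CL^{-4}k^{-1/2}$. For larger $|x|$, (7) gives the bound $C|d|(|x|^{-1}+|x|)$. Hence
$$\sum_{j\notin Z}E\{D(y_j(v))-D(\beta_j)\}^2\le C(k^{1/2}L^{-4}+k^{1/4}).$$

Multiply the $j$th difference by $1\{|\beta_j|\le L^2\}$. This changes nothing on (5), changes the total mean by $o(1)$, and bounds each term by $CL^2$. The total mean is $O(1)$ by (F1), as is the mean removed from the sum of $\lambda$ differences. The truncated sum is $k^{O(1)}$-Lipschitz in $(v,\theta)$. Bernstein's inequality on a net of size $k^{O(1)}$ now bounds its supremum by $O_P(k^{1/4}L^{-3/2})=o_P(r)$. This proves (8).

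**Step 3: The nulls generate a spike.** Define $J=J_\theta$ by
$$\log E_\xi\exp\sum_j\ell(y_j(v)+e_j+\xi_j)=\sum_{j\notin Z}\bar\ell(\beta_j)+z\log L+rX_k(v)+J(v).$$
Then $\Lambda_\theta\propto e^{rX_k+J}$ as a function of $v$. We claim that
$$\inf_vJ\ge-o_P(\Gamma),\qquad\log\int e^Jdw\le g+o_P(\Gamma). \tag{10}$$
If $\mu>0$, we also claim that, for every $\varepsilon>0$,
$$\log\int_{|u|\ge\varepsilon}e^Jdw\le o_P(\Gamma),\qquad\log\int_{|u|\le\varepsilon}e^Jdw\ge g-o_P(\Gamma). \tag{11}$$

*Infinite data.* Here $z=o(\Gamma)$, as is seen by treating $z\le k^{1/8}$ and $z>k^{1/8}$ separately. By (8),
$$J=\sum_{j\notin Z,\ |y_j|<s}\{\ell(y_j)-\ell(s)\}+\sum_{j\in Z}\{\ell(y_j)-\log L\}+o_P(r).$$
The terms of the first sum are nonnegative, and those of the second are at least $-C/L$. This gives the first part of (10).

Since $e^{\ell(s)}\ge L$, the exponential of each term is at most
$$\psi_j(v)=2+\log^+\big(1/|\sqrt k\,y_j(v)|\big).$$
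The affine function $\sqrt k\,y_j$ has gradient of norm at least $c$, and $w\in L^{1+c}$. So $\psi_j$ has a uniformly exponential tail under $w$. Hölder's inequality gives
$$\int\prod_{j\in I}\psi_j\,dw\le(CN)^N\qquad\text{whenever }|I|\le N. \tag{12}$$

Partition $\mathbb B$ into $k^{O(1)}$ cells of diameter at most $1/k$. By (5), at most $M=Cks$ non-nulls enter the first sum anywhere on a given cell, and $M\log k=o(r)$. Applying (12) on each cell with $N=z+M$ proves the second part of (10).

Now let $\mu>0$ and fix $\eta>0$. On a cell meeting $\{|u|\ge\varepsilon\}$, (A3) shows that all but $\eta z$ of the null $\psi_j$ are bounded by a constant depending on $\eta$ and $\varepsilon$. Taking $N=\eta z+M$ bounds the first expression in (11) by $\eta g+o_P(\Gamma)$, and $\eta$ is arbitrary.

On $|u|\le e^{-z}$, every null has $e^{\ell(y_j)}\ge z$. This ball has prior mass at least $e^{-Cz}$. Since $\mu>0$ implies $z\ge k^{1/5}$ for large $k$, we have $z\log(z/L)-Cz=(1-o(1))g$. This proves the second part of (11).

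*Finite data.* We have $k/n\to0$ and $\sigma_y^2\operatorname{Cov}(T)^{-1}=\rho^2I-AA'$. Concentration of the Wishart spectrum places $n\Omega$ between $(1\pm o_P(1))(\rho^2I-AA')$ in the semidefinite order. We may therefore assume
$$\Omega_{jj}\asymp1/n,\qquad\Omega\preceq2\operatorname{diag}\Omega,\qquad\max_j|e_j|\le Ln^{-1/2}.$$
The Gaussian Hölder inequality (Chen et al., 2015, Theorem 1) states that $\Omega\preceq2\operatorname{diag}\Omega$ implies $E\prod_jF_j(\xi_j)\le\prod_j\|F_j(\xi_j)\|_2$ for nonnegative $F_j$.

Put $\zeta_j=e_j+\xi_j$ and $F=\exp\sum_j\ell(y_j+\zeta_j)$. With expectations over $\xi$, define
$$\ell_j^-(y)=E\ell(y+\zeta_j),\qquad\ell_j^+(y)=\log\|e^{\ell(y+\zeta_j)}\|_4.$$
Jensen's inequality, and Gaussian Hölder applied to $F^2$, give
$$\exp\sum_j\ell_j^-(y_j)\le EF\le\|F\|_2\le\exp\sum_j\ell_j^+(y_j). \tag{13}$$

First let $s\le|y|\le2L^2$. Outside an event of probability at most $e^{-ck^{2\delta}}$, we have $|\zeta_j|\le sk^{-\delta}$. By (7) and Cauchy–Schwarz, that event changes $\ell_j^\pm(y)-\ell(y)$ by at most $e^{CL^4-ck^{2\delta}}$. Hence
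$$|\ell_j^\pm(y)-\ell(y)|\le Csk^{-\delta}(|y|^{-1}+|y|).$$
By (5), these errors sum over the non-nulls to $O(k^{1/4-2\delta}L^2)=o(r)$.

Next let $|y|\le Ck^{-1/2}$ and $t=|y|\vee n^{-1/2}$. Then, uniformly,
$$\ell_j^\pm(y)=\log\log(1/t)+o(1). \tag{14}$$
For the upper bound, either the absolute mean or the standard deviation of $y+\zeta_j$ is at least $t/(CL)$. Thus $P(|y+\zeta_j|\le xt)\le CLx$ for $x>0$, and (7) gives $e^{\ell_j^+(y)}\le\log(1/t)+C\log L$. For the lower bound, $|y+\zeta_j|\le3Lt$ outside an event of probability at most $e^{-cL^2}$. Use (6) off that event and (7) on it.

By (14), the at most $Cks$ non-nulls with $|y_j|<s$ contribute a total error $O(ks)=o(r)$. Combining (8), (13) and (14),
$$J(v)=\sum_{j\in Z}\log\frac{\log\{1/(|a_j'u|\vee n^{-1/2})\}}L+o_P(\Gamma).$$
Each term lies between $-o(1)$ and $\log\kappa+o(1)$, which gives (10). A term is $o(1)$ when $|\alpha_j'u|$ exceeds a fixed positive constant. Every term equals $\log\kappa+o(1)$ on $|u|\le n^{-1/2}$, a ball of prior mass at least $k^{-C}$. Together with (A3), these facts give (11).

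We have also shown that, uniformly in $(v,\theta)$,
$$\log(\|F\|_2/EF)=o_P(\Gamma). \tag{15}$$

**Step 4: Locating the posterior.** If $\mu=\infty$, then $r\|X_k\|_\infty=o_P(g)$, and (11) gives concentration at $v_0$.

Suppose $\mu<\infty$. Then $z=o(k)$ and $X_k\Rightarrow W$. The increments of $W$ are nondegenerate, so its maximizer is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). Along a ray from $v_0$, $W$ is a Brownian motion, so $\max W>0$ almost surely. The function $t\mapsto P(\max W\le t)$ is log-concave and positive on $(0,\infty)$, because centered Gaussian measures are log-concave and charge every ball about zero. It is therefore continuous there, and $P(\max W=\mu)=0$.

Pass to a Skorokhod representation in which $X_k$ and the normalized errors in (10) and (11), for rational $\varepsilon$, converge almost surely. The lower bounds give
$$\liminf r^{-1}\log\int e^{rX_k+J}dw\ge\max(\max W,\mu).$$
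For a nonempty closed set $\mathcal F\subset\mathbb B$, the upper bounds give
$$\limsup r^{-1}\log\int_{\mathcal F}e^{rX_k+J}dw\le\begin{cases}\max_{\mathcal F}W,&v_0\notin\mathcal F,\\ \max(\max_{\mathcal F}W,\mu),&v_0\in\mathcal F.\end{cases}$$
When $\mu=0$, both displays follow from (10) alone. If $v^*\notin\mathcal F$, the upper bound is strictly smaller than the lower bound. The conditional posterior mass of $\mathcal F$ thus tends to zero uniformly over $\theta\in\Theta$. Averaging over $\theta$ proves the theorem under (H1).

**Step 5: An unrestricted global scale.** Under (H2), it suffices to show that the posterior of $\tau$ concentrates on a fixed compact subset of $(0,\infty)$.

For finite $n$, the $N(0,\Omega)$ density is at most $e^{CkL-cn}$ on $|\xi|>1$. Since the prior is proper, the same bound holds for the unnormalized posterior mass of this event. The normalizing constant is at least $e^{-Ck}$ with probability tending to one. This follows from Jensen's inequality and (7) on a compact set of $\tau$ with positive prior mass. Hence $|\xi|\le1$ with posterior probability tending to one. Also $|e|=o_P(1)$.

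Choose $1/2<\nu<1-\limsup z/k$. By (5) and the law of large numbers, there is $t_0>0$ such that, with posterior probability tending to one, $b=y(v)+e+\xi$ satisfies
$$\#\{j:|b_j|\ge t_0\}\ge\nu k,\qquad|b|^2\le Ck.$$
The same holds for $n=\infty$.

Given $b$, the posterior of $\tau$ is its prior reweighted by $R(\tau)=\prod_jh_\tau(b_j)/h_1(b_j)$. Theorem 1 of Carvalho et al. (2010) gives $h_\tau(x)\asymp\tau^{-1}\log(1+\tau^2/x^2)$. This yields three bounds.

- For $\tau\le1$, each factor is at most $C/\tau$, and at most $C\tau$ if $|b_j|\ge t_0$. So $R(\tau)\le(C\tau^{2\nu-1})^k$.
- For $\tau\ge1$, each factor is at most $C\tau^{-1/2}(1+b_j^2)$. By the arithmetic–geometric mean inequality, $R(\tau)\le(C\tau^{-1/2})^k$.
- On a fixed compact set of positive prior mass, $R(\tau)\ge c^k$.

The posterior mass outside a sufficiently large compact interval therefore vanishes. ∎

### Proof of Corollary 2.1

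For $m=1$, $W$ is a two-sided Brownian motion started at $v_0$, with variance parameter $\varsigma^2$. Its two branches are independent, and the reflection principle gives (b). Lévy's arcsine law gives the distribution of $v^*$ in (a). That is the law of the cosine of a uniform angle, whose square is $\mathrm{Beta}(1/2,1/2)$.

For the coverage statement, a posterior draw $b_j$ satisfies
$$\sqrt k(b_j-\beta_j)=-\alpha_j(v-v_0)+\sqrt k(e_j+\xi_j).$$
The last term vanishes when $n=\infty$. For finite $n$, $\sqrt k\,e_j\to0$ in probability. By Cauchy–Schwarz and (15), the posterior probability of $\sqrt k|\xi_j|>\varepsilon$, given $v$ and $\theta\in\Theta$, is at most $C\exp\{-c\varepsilon^2n/k+o_P(r)\}$. This tends to zero because $n/k\ge\sqrt k$.

Thus the posterior of $\sqrt k(b_j-\beta_j)/\alpha_j$ converges in distribution to the point mass at $v_0-v^*$, which is almost surely nonzero. With probability tending to one, both endpoints of the credible interval lie on the same side of $\beta_j$. ∎
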